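# Bounding the dimensionality of a multi-parameter task from its one-parameter sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

Trial-averaged neural activity is often examined one task parameter at a time. If all such sweeps are low dimensional, each in its own subspace, must the whole dataset be low dimensional? Do the dimensionalities multiply? We answer these questions for tasks with $K$ fully crossed parameters, without assuming smoothness or stationarity.

Suppose activity patterns have length at most 1, and $d_k$ principal components leave an average variance $\epsilon_k$ unexplained on sweeps of parameter $k$. We prove that $D$ components then leave at most $\sum_k\epsilon_k+2K(\prod_k d_k/D)^{1/(K-1)}$ unexplained in the whole dataset. The first term and the exponent are optimal. For patterns of equal length, we show that bounds $p_k$ on the participation ratios of sweeps constrain the participation ratio of the whole if and only if $\sum_k p_k^{-1/2}>K-1$. For such patterns we also determine exactly which Rényi measures of dimensionality obey a product law. One endpoint of this law extends the Loomis–Whitney inequality to PCA spectra.

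## 1 Introduction

The number of conditions in an experiment grows exponentially with the number of task parameters. It is therefore tempting to reason about a complex task from simpler parts of it. One follows activity over time for a single reach, then across reach angles at a single time, and multiplies the two dimensionalities.

This reasoning appears in the theory of [Gao et al., 2017]. Their neural task complexity (NTC) is a product with one factor per task parameter, and it bounds the participation ratio of the data. They test it on one-parameter slices of motor cortical activity, and they forecast the NTC of a three-parameter task from correlation lengths measured in a simpler one. However, the factors in their proof are computed from the correlation function of the *entire* task. The proof does not say what the slices alone imply.

What, then, do the dimensionalities of the slices tell us? The difficulty is that each slice may use its own neural subspace and its own time courses. The question matters most where the NTC says least: for categorical parameters, which have no correlation length, and for circuits whose dimensionality is far below the limit set by smoothness.

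Our main result is that unexplained variances add while numbers of components multiply, up to a remainder whose exponent we determine. Our second result is that the participation ratio behaves very differently. It has a critical point, beyond which the slices place no bound on the whole. We then classify the measures of dimensionality that do obey a product law. Earlier results from tensor analysis and information theory cover special cases, which we identify in Sec. 6.2. All proofs are in the Supplementary Materials.

## 2 A task and its one-parameter sweeps

Consider a task with $K\ge2$ parameters, where parameter $k$ takes values in a set $A_k$ of size $n_k$. All $N_T=\prod_k n_k$ conditions $a\in A=A_1\times\dots\times A_K$ occur with equal weight. Condition $a$ evokes a pattern $x_a\in\mathbb R^M$ across $M$ neurons, measured from a fixed origin such as the grand mean.

A *$k$-sweep* $\ell$ is a set of $n_k$ conditions in which parameter $k$ varies and all others are fixed. The covariances of the whole task and of a sweep are

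$$\rho=\frac1{N_T}\sum_{a\in A}x_ax_a^T,\qquad \rho_\ell=\frac1{n_k}\sum_{a\in\ell}x_ax_a^T .$$

For a covariance with eigenvalues $\mu_1\ge\mu_2\ge\cdots$, the variance left unexplained by $D$ principal components is $U_D=\sum_{i>D}\mu_i$. With $\hat\mu_i=\mu_i/\sum_j\mu_j$, its dimensionality of order $\alpha\in[0,\infty]$ is

$$D_\alpha=\Big(\sum_i\hat\mu_i^{\,\alpha}\Big)^{1/(1-\alpha)},$$

defined by limits at $\alpha=0,1,\infty$. Thus $D_0$ is the rank, $D_1$ is the exponential of the spectral entropy, and $D_2$ is the participation ratio (PR). $D_\alpha$ is continuous and nonincreasing in $\alpha$.

Some control of pattern length is unavoidable. On an $n\times n$ grid, put $n$ orthogonal patterns of length $\sqrt n$ on the diagonal, and zero elsewhere. Every sweep has rank 1, yet the whole has unit variance spread evenly over $n$ dimensions. We therefore assume either bounded or equal lengths. None of our bounds depends on $M$ or on the $n_k$.

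## 3 Unexplained variances add while dimensions multiply

**Theorem 1.** *Suppose $|x_a|\le1$ for all $a$. Fix integers $d_k\ge1$, let $d=\prod_kd_k$, and let $\epsilon_k$ be the average of $U_{d_k}(\rho_\ell)$ over $k$-sweeps. Then for every $D\ge1$,*

$$U_D(\rho)\;\le\;\sum_{k=1}^K\epsilon_k+2K\Big(\frac dD\Big)^{1/(K-1)}.\tag{1}$$

*Both terms are needed, even for patterns of unit length:*

1. *Given $D$ and numbers $\epsilon_k\ge0$ with sum at most 1, there are datasets whose $k$-sweeps have $U_1\le\epsilon_k$, and whose $U_D(\rho)$ is arbitrarily close to $\sum_k\epsilon_k$.*
2. *Given $d_k\ge2$ and $D\ge d$, there is a dataset with all $\epsilon_k=0$ and $U_D(\rho)\ge\frac1{32}(d/D)^{1/(K-1)}$.*

So to come within $\eta$ of the summed residuals of the sweeps, on the order of $d/\eta^{K-1}$ components suffice for fixed $K$, and this many can be required.

Intuitively, the extra components serve rare conjunctions of parameter values. A sweep meets few of these, and spends few dimensions on them. Different sweeps meet different ones, and the whole dataset must accommodate them all.

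## 4 A critical point for the participation ratio

One might expect a similar product bound for the PR. None exists.

**Theorem 2.** *Fix $p_1,\dots,p_K\ge1$ and set*

$$\gamma=\sum_{k=1}^Kp_k^{-1/2}-(K-1).$$

*Let $\mathrm{PR}^*$ be the supremum of $\mathrm{PR}(\rho)$ over all datasets of unit-length patterns in which every $k$-sweep has PR at most $p_k$. If $\gamma\le0$, then $\mathrm{PR}^*=\infty$. If $\gamma>0$, then*

$$\frac1{\gamma^2}\;\le\;\mathrm{PR}^*\;\le\;\frac{4e}{\gamma^2}.\tag{2}$$

For two parameters with a common bound, the critical PR of a sweep is exactly 4. The reason is that a sweep with PR $p$ can spread a fraction $1-p^{-1/2}$ of its variance over arbitrarily many dimensions. These fractions can add across parameters, and $\gamma$ is what remains. The substance of Eq. (2) is that no arrangement of patterns exceeds this simple estimate by more than a universal factor.

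As an illustration, the one-parameter factors of the NTC for monkey H in [Gao et al., 2017] are about 3.80 and 2.75, with product 10.5. With enough conditions and neurons, sweeps with these PRs are compatible with an overall PR above 70. This does not contradict their theorem, which uses correlations between conditions that lie on different sweeps.

## 5 Beyond the participation ratio: which dimensionalities multiply?

We now measure the whole with $D_\alpha$ and the $k$-sweeps with $D_{\beta_k}$. Define

$$u(\beta)=\frac1{1-\beta},\qquad u_k=u(\beta_k),\qquad u=\sum_ku_k,$$

with $u(1)=+\infty$ and $u(\infty)=0$.

**Theorem 3.** *Let $d_k$ be the largest value of $D_{\beta_k}(\rho_\ell)$ over $k$-sweeps. The product law*

$$D_\alpha(\rho)\le\prod_{k=1}^Kd_k\tag{3}$$

*holds for all datasets of unit-length patterns if and only if one of the following holds:*

- *(a) every $\beta_k\le1$, and $\alpha\ge1-1/u$;*
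- *(b) exactly one $\beta_k>1$, $u\le0$, and $\alpha\ge1-1/u$, read as $\alpha=\infty$ when $u=0$.*

*Otherwise the ratio of the two sides of (3) is unbounded. If (3) fails and all $\beta_k$ are equal, then $D_\alpha(\rho)$ can be made arbitrarily large while all $d_k$ stay bounded.*

With a common order $\beta$, the answer is therefore all or nothing. If $\beta\le1$ and $1-\alpha\le(1-\beta)/K$, the product law holds with constant 1. Otherwise no finite function of the $d_k$ is a valid bound. In particular, $D_1$ is the only member of the family that obeys a product law in terms of itself.

Case (a) extends to patterns of unequal length, at the cost of a factor $\kappa^{K-1}$ on the right of (3). Here $\kappa$ is the ratio of the largest to the mean value of $|x_a|^2$.

The endpoint $\beta_k=0$ has a simple geometric form. If $|x_a|\le1$ and $s_i$ are the singular values of the $M\times N_T$ data matrix, then

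$$\Big(\sum_is_i^{\,2(K-1)/K}\Big)^{K}\le\prod_{k=1}^K\;\sum_{k\text{-sweeps }\ell}\operatorname{rank}\rho_\ell .\tag{4}$$

Suppose one neuron has activity 1 on a set $E$ of conditions and 0 elsewhere. Then (4) reads $|E|^{K-1}\le\prod_k|\pi_kE|$, where $\pi_k$ deletes coordinate $k$. This is the inequality of [Loomis and Whitney, 1949].

Theorem 3 also determines how power laws combine.

**Corollary.** *Suppose the patterns have unit length, and every sweep has $\mu_j\le Cj^{-s}$ with $s>1$. Then the whole has $\mu_j\le C'j^{-s'}$ for every*

$$s'<s_K=\frac{Ks}{(K-1)s+1},$$

*where $C'$ depends only on $C,s,s',K$. This statement is false for every $s'>s_K$.*

## 6 Discussion

### 6.1 An intuitive summary

Two things can inflate the whole relative to its sweeps. The first is variance spread thinly within each sweep. The PR barely registers it, but it adds across parameters, producing the first term of (1) and the critical point in (2). The second is variance tied to rare conjunctions, which produces the second term of (1) and the threshold in Theorem 3. Theorem 1 shows that nothing else needs to be budgeted for.

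### 6.2 Relation to tensors, entropies and quantum channels

If all $k$-sweeps share the same $d_k$ basis functions of parameter $k$, the higher-order singular value decomposition gives $U_d\le\sum_k\epsilon_k$ [De Lathauwer et al., 2000]. Theorem 1 removes the shared basis and identifies the price of doing so.

For stationary data on a periodic grid, the spectrum of $\rho$ is a distribution over frequencies, and the spectra of sweeps are its marginals. Our questions then concern classical entropies:

- The failure of (3) for the PR is the known failure of subadditivity for Rényi entropies [Linden et al., 2013].
- For $K=2$, the inequality of [Audenaert, 2007] gives $\mathrm{PR}\le\gamma^{-2}$ when $\gamma>0$.
- The adjoint Brascamp–Lieb inequalities [Bennett and Tao, 2024] give (3) whenever $\beta<1$ and $\alpha/(1-\alpha)\ge K\beta/(1-\beta)$.

Theorem 3 shows that general data require $\alpha/(1-\alpha)\ge K\beta/(1-\beta)+K-1$. The difference is substantial. Sweeps with exponent $s=3$ guarantee exponents up to $1+2/K$ for stationary data, the value known for differentiable codes [Stringer et al., 2019]. For general data with $K=2$, they guarantee only $3/2$.

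Unit-length patterns can also be read as the pure output states of a quantum channel with $K$ independent senders. In this language, Eq. (3) with all orders equal to 1 is the known subadditivity of Holevo information [Winter, 2001]. When some $\beta_k\ge1/2$, sufficiency in Theorem 3 can be extracted from the chain rules of [Dupuis, 2015] and [Rubboli et al., 2024, Eq. 15], and we regard that part as known. Those chain rules are stated for Petz orders $1/\beta\le2$, and do not reach Eq. (4).

To our knowledge, Theorem 1, the upper bound in Theorem 2 for general data, the range where all $\beta_k<1/2$, and the exactness of the classification are new.

### 6.3 Towards certifying a large experiment from a small one

Theorem 1 involves only averages over sweeps, so sweeps can be sampled. Assume $|x_a|\le1$, and fix the $d_k$ in advance. Record $m$ independent, uniformly chosen sweeps of each parameter, and let $\hat\epsilon_k$ be their mean residual. By Hoeffding's inequality, with probability at least $1-\delta$, for all $D$,

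$$U_D(\rho)\le\sum_k\hat\epsilon_k+\sqrt{\frac{K\log(1/\delta)}{2m}}+2K\Big(\frac dD\Big)^{1/(K-1)}.$$

This uses at most $m\sum_kn_k$ conditions in place of $\prod_kn_k$. To forecast a larger task, one should therefore report the residual variances or spectral entropies of sweeps, and not only their PRs.

### 6.4 Departures from our assumptions

We have assumed a fully crossed design and exactly known trial averages. We have not optimized the constants $2K$ and $4e$, and Eq. (1) can be conservative for small tasks. The best dependence on $K$ in (1), and the exact value of $\mathrm{PR}^*$, remain open.

## 7 Materials and Methods

Our lower bounds use two codes, which are extreme versions of the pure and mixed selectivity of [Rigotti et al., 2013]. Distinct symbols $e_\bullet$ denote orthonormal vectors.

### 7.1 An additive code

Let $A_k=\{1,\dots,n\}\times\{\pm1\}$, with $a_k=(j_k,\sigma_k)$. Given $\epsilon_k\ge0$ with $\epsilon_0=1-\sum_{k\ge1}\epsilon_k\ge0$, set

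$$x_a=\sqrt{\epsilon_0}\,e_0+\sum_{k=1}^K\sqrt{\epsilon_k}\,\sigma_k\,e_{k,j_k}.$$

A $k$-sweep has one eigenvalue $1-\epsilon_k$ and $n$ eigenvalues $\epsilon_k/n$. The whole has one eigenvalue $\epsilon_0$ and, for each $k$, $n$ eigenvalues $\epsilon_k/n$.

### 7.2 A sparse conjunctive code

Let $m\ge2$ and $A_k=\mathbb Z_m\times\{1,\dots,r_k\}$, with $a_k=(c_k,j_k)$. Call $a$ *active* if $\sum_kc_k=0$. Set $x_a=e_a$ on active conditions, and $x_a=e_0$ on the rest.

Write $L=m^{K-1}\prod_kr_k$ for the number of active conditions. Besides one eigenvalue $1-1/m$, a $k$-sweep has $r_k$ eigenvalues $1/(mr_k)$, and the whole has $L$ eigenvalues $1/(mL)$.

### 7.3 Mean subtraction

In any dataset, replace $A_k$ by $A_k\times\{\pm1\}$ and multiply $x_a$ by the product of the $K$ new signs. All covariances are unchanged, and every sweep now has mean zero. Our counterexamples therefore survive mean subtraction. If sweeps are centered on their own means, Theorem 1 applies with $d_k+1$ in place of $d_k$.

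# Supplementary Materials

## I Introduction

Sections II, III and IV prove Theorems 1, 2 and 3. Throughout, $G_{ab}=x_a\cdot x_b$ is the task-by-task Gram matrix. Its restriction to a sweep $\ell$ is $G_\ell$, and $G_k=\bigoplus_\ell G_\ell$ is the direct sum over $k$-sweeps. The nonzero eigenvalues of $G/N_T$ are those of $\rho$, and the nonzero eigenvalues of $G_\ell/n_k$ are those of $\rho_\ell$.

Inequalities between symmetric matrices refer to the positive semidefinite order. We write $H_+$ for the positive part of $H$, and $\|\cdot\|_p$ for the Schatten norm.

## II Unexplained variance

### II.I Merging two directions

Call two partitions of $A$ *transverse* if a block of one meets a block of the other in at most one point. If $B$ and $C$ are block diagonal for transverse partitions, then

$$\operatorname{Tr}BC=\sum_aB_{aa}C_{aa}.\tag{5}$$

**Lemma 1.** *Let $0\le F\le I$, and let $P$ be an orthogonal projection. Suppose $F$ and $P$ are block diagonal for transverse partitions. Then for $z>0$,*

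$$\operatorname{Tr}\big(F+P-I-z\operatorname{diag}F\big)_+\le\frac{\operatorname{Tr}P}{z}.$$

*Proof.* The case $P=0$ is trivial. By continuity, we may replace $z\operatorname{diag}F$ by a positive definite diagonal matrix $Z$ with $Z_{aa}\ge zF_{aa}$. Put $J=I+Z-P>0$, so that the matrix of interest is $F-J$.

Expanding $(F-J)J^{-1}(F-J)\ge0$ and using $F^2\le F$ gives

$$F-J\le FJ^{-1}F-F\le F(J^{-1}-I)F.$$

Write $P=VV^T$, where the columns of $V$ are orthonormal and each is supported in one block of $P$. Let $W=(I+Z)^{-1}$. The Woodbury identity gives $J^{-1}=W+Y$, where

$$Y=WV\big(V^T(I-W)V\big)^{-1}V^TW\ge0$$

is block diagonal for the same partition as $P$. Since $W\le I$, we obtain $F-J\le FYF$. As $FYF\ge0$, Eq. (5) yields

$$\operatorname{Tr}(F-J)_+\le\operatorname{Tr}F^2Y=\sum_a(F^2)_{aa}Y_{aa}\le\sum_aF_{aa}Y_{aa}.$$

Now

$$\Pi=(I-W)^{1/2}V\big(V^T(I-W)V\big)^{-1}V^T(I-W)^{1/2}$$

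is an orthogonal projection of the same rank as $P$, and

$$Y_{aa}=\frac{W_{aa}^2}{1-W_{aa}}\,\Pi_{aa}\le\frac{\Pi_{aa}}{Z_{aa}}.$$

Hence $\sum_aF_{aa}Y_{aa}\le\operatorname{Tr}\Pi/z=\operatorname{Tr}P/z$. ∎

### II.II Merging all directions

Let $P_k$ be block diagonal over $k$-sweeps, projecting on each onto the top $\min(d_k,n_k)$ eigenvectors of $G_\ell$. Then

$$\operatorname{Tr}P_k\le N_Td_k/n_k,\qquad \operatorname{Tr}G(I-P_k)=N_T\epsilon_k .$$

**Lemma 2.** *For every $\delta>0$ there are a diagonal matrix $Z\ge0$ and a matrix $F\ge0$ such that*

$$I\le\sum_k(I-P_k)+Z+F,\qquad\operatorname{Tr}Z\le(K-1)\delta N_T,\qquad\operatorname{Tr}F\le\frac d{\delta^{K-1}}.\tag{6}$$

*Proof.* Set $F_1=P_1$ and $t_1=N_Td_1/n_1$. For $k\ge2$ define

$$Z_k=\frac{\delta N_T}{t_{k-1}}\operatorname{diag}F_{k-1},\qquad F_k=(F_{k-1}+P_k-I-Z_k)_+,\qquad t_k=\frac{t_{k-1}d_k}{n_k\delta}.$$

By induction, $0\le F_k\le I$, and $F_k$ is block diagonal over the subgrids in which only parameters $1,\dots,k$ vary. These subgrids are transverse to the $(k+1)$-sweeps. Lemma 1 therefore applies at every step and gives $\operatorname{Tr}F_k\le t_k$. It follows that $\operatorname{Tr}Z_k\le\delta N_T$.

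Since $H\le H_+$,

$$I-F_k\le(I-F_{k-1})+(I-P_k)+Z_k .$$

Sum over $k=2,\dots,K$, and take $F=F_K$ and $Z=\sum_kZ_k$. Finally, $t_K=d/\delta^{K-1}$. ∎

### II.III Proof of Theorem 1

Let $\mu_i$ be the eigenvalues of $\rho$, and put $\epsilon=\sum_k\epsilon_k$. For $j\ge0$, let $G^{(j)}$ be $G$ with its top $j$ eigenvalues set to zero. Then $0\le G^{(j)}\le G$, so the diagonal entries of $G^{(j)}$ are at most 1. Also $G^{(j)}\le N_T\mu_{j+1}I$.

Taking the trace of (6) against $G^{(j)}/N_T$ gives

$$U_j\le\epsilon+(K-1)\delta+\mu_{j+1}\,d/\delta^{K-1}.$$

Write $w_j=U_j-\epsilon$. If $w_j>0$, then $\mu_{j+1}>0$, and the choice $\delta=(\mu_{j+1}d)^{1/K}$ yields

$$w_j-w_{j+1}=\mu_{j+1}\ge\frac{w_j^K}{K^Kd}.$$

We may assume $w_D>0$. For $j<D$, convexity of $w\mapsto w^{1-K}$ gives

$$w_{j+1}^{1-K}-w_j^{1-K}\ge(K-1)w_j^{-K}(w_j-w_{j+1})\ge\frac{K-1}{K^Kd}.$$

Summing over $j$,

$$w_D\le K\Big(\frac K{K-1}\Big)^{1/(K-1)}\Big(\frac dD\Big)^{1/(K-1)},$$

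which implies (1).

For statement 1, the additive code has $U_D\ge\sum_k\epsilon_k-D/n$ and $U_D\le\sum_k\epsilon_k$. Let $n\to\infty$.

For statement 2, take the sparse code with $r_k=d_k-1$, whose $k$-sweeps have rank $d_k$. Put $r=\prod_kr_k\ge2^{-K}d$, and choose

$$m=\big\lceil(2D/r)^{1/(K-1)}\big\rceil\le4(D/r)^{1/(K-1)}.$$

Then $L\ge2D$, so

$$U_D\ge\frac1{2m}\ge\frac18\Big(\frac rD\Big)^{1/(K-1)}\ge\frac1{32}\Big(\frac dD\Big)^{1/(K-1)}.\qquad∎$$

## III The participation ratio

In this section put $\epsilon_k=1-p_k^{-1/2}$, so that $\gamma=1-\sum_k\epsilon_k$.

### III.I Lower bounds

If $\gamma\ge0$, use the additive code with these $\epsilon_k$. Every $k$-sweep has PR at most $(1-\epsilon_k)^{-2}=p_k$, while

$$\mathrm{PR}(\rho)^{-1}=\gamma^2+\frac1n\sum_k\epsilon_k^2 .$$

Let $n\to\infty$. If $\gamma<0$, first decrease the $\epsilon_k$ until they sum to 1.

### III.II The upper bound

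Suppose $\gamma>0$, and order the parameters so that $p_1$ is largest. Then

$$\prod_{k\ge2}\sqrt{p_k}=\prod_{k\ge2}\frac1{1-\epsilon_k}\le\exp\Big(\frac{\sum_{k\ge2}\epsilon_k}{1-\epsilon_1}\Big)\le e.\tag{7}$$

Define $F_k=\bigoplus_\ell G_\ell/\|G_\ell\|_2$, summed over $k$-sweeps. Then $0\le F_k\le I$. The hypothesis says that $\|G_\ell\|_2\ge n_k/\sqrt{p_k}$. Therefore

$$\operatorname{Tr}G(I-F_k)\le N_T\epsilon_k,\qquad(F_k^2)_{aa}\le(F_k)_{aa}\le\frac{\sqrt{p_k}}{n_k},\qquad\operatorname{Tr}F_k^2=\frac{N_T}{n_k}.\tag{8}$$

We show that $T=F_1F_2\cdots F_K$ has small norm but large overlap with $G$.

*Small norm.* Let $a^k$ be the condition that takes its first $k$ coordinates from $b$ and the rest from $a$. Because $F_k$ changes only coordinate $k$,

$$T_{ab}=\prod_{k=1}^K(F_k)_{a^{k-1},a^k}.$$

Square this and sum over $b_K,b_{K-1},\dots,b_2$ in that order, using the second bound in (8) at each step. Then sum over $b_1$ and $a$. By (7),

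$$\|T\|_2^2\le\frac{N_T}{n_1}\prod_{k\ge2}\frac{\sqrt{p_k}}{n_k}\le e .$$

*Large overlap.* We use a union bound of the kind known for sequential quantum measurements [Gao, 2015]. For $0\le F\le I$ and vectors $f,g$, convexity in an eigenbasis of $F$ gives

$$|(I-F)f+Fg|^2\le f^T(I-F)f+|g|^2 .$$

For any matrix $T'$ we have $f-FT'f=(I-F)f+F(f-T'f)$. Induction therefore gives

$$|f|^2-2f^TTf\le|f-Tf|^2\le\sum_kf^T(I-F_k)f .$$

Sum over the rows $f$ of the data matrix, for which $\sum ff^T=G$. By (8),

$$N_T-2\operatorname{Tr}GT\le(1-\gamma)N_T.$$

Thus $\gamma N_T/2\le\operatorname{Tr}GT\le\sqrt e\,\|G\|_2$, and $\mathrm{PR}(\rho)=N_T^2/\|G\|_2^2\le4e/\gamma^2$. ∎

## IV The classification of product laws

By monotonicity in $\alpha$, it suffices to prove (3) for $\alpha=1-1/u$. All matrix powers are taken on the support, so $\operatorname{Tr}G^0$ is the rank of $G$.

### IV.I Case (a)

**Lemma 3.** *If $|x_a|\le1$, all $\beta_k\in[0,1)$, and $\alpha=1-1/u$, then*

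$$(\operatorname{Tr}G^\alpha)^u\le\prod_k\big(\operatorname{Tr}G_k^{\beta_k}\big)^{u_k}.\tag{9}$$

*Proof.* Assume $G\ne0$. For $\tau\ge0$ of unit trace, supported in the range of $B\ge0$, let

$$S(\tau)=-\operatorname{Tr}\tau\log\tau,\qquad R(\tau\|B)=\operatorname{Tr}\tau(\log\tau-\log B).$$

A *pinching* sets to zero all entries outside the diagonal blocks of a partition. We use three standard facts.

- Applying the same pinching to both arguments does not increase $R$ [Lindblad, 1975].
- If $\tau'$ is a pinching of $\tau$, then $R(\tau\|\tau')=S(\tau')-S(\tau)$.
- For $\beta\in[0,1)$, the Gibbs variational principle gives

$$u(\beta)\log\operatorname{Tr}B^\beta=\max_\tau\big[S(\tau)-(u(\beta)-1)R(\tau\|B)\big].\tag{10}$$

Let $\tau$ attain the maximum in (10) for $B=G$ and $\beta=\alpha$, and write $R=R(\tau\|G)$. Let $\tau_k$ be its pinching onto $k$-sweeps, and $\tau_0$ its diagonal. Let $\tau_{\le k}$ be its pinching onto the subgrids in which parameters $1,\dots,k$ vary. Thus $\tau_{\le0}=\tau_0$ and $\tau_{\le K}=\tau$.

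Pinching the pair $(\tau_{\le k},\tau_{\le k-1})$ onto $k$-sweeps produces $(\tau_k,\tau_0)$. Hence

$$S(\tau_{\le k-1})-S(\tau_{\le k})\ge S(\tau_0)-S(\tau_k).$$

Summing over $k$ gives

$$S(\tau)\le\sum_kS(\tau_k)-(K-1)S(\tau_0).$$

Monotonicity also gives $R(\tau_k\|G_k)\le R$. Since $\operatorname{diag}G\le I$, it further gives $-S(\tau_0)\le R(\tau_0\|\operatorname{diag}G)\le R$. Combining these bounds,

$$u\log\operatorname{Tr}G^\alpha=S(\tau)-(u-1)R\le\sum_k\big[S(\tau_k)-(u_k-1)R(\tau_k\|G_k)\big].$$

By (10), the $k$th term is at most $u_k\log\operatorname{Tr}G_k^{\beta_k}$. ∎

Taking all $\beta_k=0$ gives Eq. (4). To obtain (3), rescale so that $\max_a|x_a|=1$, and put $v=\operatorname{Tr}\rho=1/\kappa$. Then

$$(\operatorname{Tr}G^\alpha)^u=(N_Tv)^{u-1}D_\alpha(\rho).$$

The average of $(\operatorname{Tr}\rho_\ell)^{\beta_k}$ over $k$-sweeps is at most $v^{\beta_k}$, by Jensen's inequality. Ignoring sweeps that vanish identically, we get

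$$\big(\operatorname{Tr}G_k^{\beta_k}\big)^{u_k}\le N_T^{u_k}\,n_k^{-1}\,v^{u_k-1}\,d_k .$$

Substituting into (9) gives $D_\alpha(\rho)\le\kappa^{K-1}\prod_kd_k$. For unit lengths, $\kappa=1$. Orders $\beta_k=1$ follow by continuity.

### IV.II Case (b)

Say $\beta=\beta_1>1$. Since $u\le0$, $\beta$ is finite and all other orders are below 1. Define $\nu\in[0,1)$ by $u(\nu)=\sum_{k\ge2}u_k$, and let $d'=\prod_{k\ge2}d_k$.

Write conditions as $(i,b)$, where $i\in A_1$, and let $\langle\cdot\rangle$ denote a uniform average. Set

$$f_{ib}=x_{ib}x_{ib}^T,\qquad\rho_b=\langle f_{ib}\rangle_i,\qquad\sigma_i=\langle f_{ib}\rangle_b .$$

Then $\operatorname{Tr}\rho_b^\beta\ge d_1^{1-\beta}$. Also $\operatorname{Tr}\sigma_i^\nu\le d'^{\,1-\nu}$, by case (a) applied to parameters $2,\dots,K$, or by hypothesis if $K=2$.

The map $(B_i)\mapsto\operatorname{Tr}(\sum_iB_i^{1/\beta})^\beta$ is jointly concave on positive semidefinite matrices for $\beta\ge1$ [Carlen and Lieb, 1999]. Each $f_{ib}$ is a projection, so $f_{ib}^{1/\beta}=f_{ib}$. Therefore

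$$d_1^{1-\beta}\le\big\langle\operatorname{Tr}\rho_b^\beta\big\rangle_b\le\big\|\langle\sigma_i^{1/\beta}\rangle_i\big\|_\beta^\beta.\tag{11}$$

Let $\beta'=\beta/(\beta-1)=1-u_1$ and $\theta=(1-u)/\beta'\in(0,1)$. Direct substitution shows that

$$(1-\theta)(1-\nu)=\theta(1-1/\alpha)=1/\beta'.$$

Consider the block row $\Phi(z)$ with blocks $n_1^{-1/2}\sigma_i^{(\nu(1-z)+z)/2}$, which is bounded and analytic on $0\le\operatorname{Re}z\le1$. The matrix $\Phi\Phi^*$ equals $\langle\sigma_i^\nu\rangle_i$ on $\operatorname{Re}z=0$, equals $\rho$ on $\operatorname{Re}z=1$, and equals $\langle\sigma_i^{1/\beta}\rangle_i$ at $z=\theta$.

The three-lines theorem for Schatten norms [Beigi, 2013] states that

$$\|\Phi(\theta)\|_p\le\sup_t\|\Phi(it)\|_{p_0}^{1-\theta}\,\sup_t\|\Phi(1+it)\|_{p_1}^{\theta},\qquad\frac1p=\frac{1-\theta}{p_0}+\frac\theta{p_1}.$$

With $p_0=2$, $p_1=2\alpha$ and $p=2\beta$, it gives

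$$\big\|\langle\sigma_i^{1/\beta}\rangle_i\big\|_\beta\le\big\langle\operatorname{Tr}\sigma_i^\nu\big\rangle_i^{1-\theta}\,\|\rho\|_\alpha^\theta\le\Big(\frac{d'}{D_\alpha(\rho)}\Big)^{1/\beta'}.$$

Together with (11), this yields $D_\alpha(\rho)\le d_1d'$.

### IV.III All other cases fail

We repeatedly use that $D_\beta\le\hat\mu_1^{-(1-u(\beta))}$ for $\beta>1$.

*At least two orders exceed 1.* Use the additive code with $\epsilon_k=1/2$ for two such parameters, and $\epsilon_k=0$ for the rest. All $d_k$ stay bounded, while $D_\alpha(\rho)=2n$ for every $\alpha$.

In the remaining cases, any $\beta_k=1$ may be lowered slightly. This can only increase $d_k$, and conditions (a) and (b) continue to fail. For each $k$ with $\beta_k<1$, choose $r_k=\lceil m^{u_k-1}\rceil$ in the sparse code. Its $k$-sweeps then satisfy

$$\operatorname{Tr}\rho_\ell^{\beta_k}\le1+r_k^{1-\beta_k}m^{-\beta_k}\le3,\tag{12}$$

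so $d_k\le3^{u_k}$.

*All orders are below 1, and $\alpha<1-1/u$.* Here $u(\alpha)<u$ and $L\ge m^{u-1}$. Hence

$$D_\alpha(\rho)\ge L\,m^{1-u(\alpha)}\ge m^{u-u(\alpha)}\to\infty$$

as $m\to\infty$, with all $d_k$ bounded.

*Only $\beta_1$ exceeds 1, and (b) fails.* We can choose $\alpha'\in(1,\infty]$ with $\alpha'\ge\alpha$ and $u(\alpha')<u$. Take $r_1=1$, and append to $a_1$ a label $h\in\{1,\dots,q\}$. Active patterns ignore $h$, while inactive conditions now evoke $e_h$ in place of $e_0$.

Eq. (12) still holds for $k\ge2$. Each 1-sweep has an eigenvalue $1/m$, so $d_1\le m^{1-u_1}$. As $q\to\infty$, the inactive patterns cease to contribute to $D_{\alpha'}$, and

$$D_{\alpha'}(\rho)\to L\,m^{1-u(\alpha')}\ge m^{u-u_1+1-u(\alpha')}.$$

For large $q$, the ratio $D_\alpha(\rho)/\prod_kd_k$ is therefore at least a constant times $m^{u-u(\alpha')}$, which is unbounded.

Equal orders fall under one of the first two cases, where the $d_k$ are bounded. This completes the proof of Theorem 3. ∎

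### IV.IV Proof of the Corollary

For $\beta\in(1/s,1)$, the sweeps have bounded $D_\beta$. Theorem 3 then bounds $\sum_j\mu_j^\alpha$ for $\alpha=1-(1-\beta)/K$, so $\mu_j\le C'j^{-1/\alpha}$. As $\beta\downarrow1/s$, we have $1/\alpha\uparrow s_K$.

Conversely, take the sparse code with all $\beta_k=1/s$. By (12), its sweeps obey $\mu_j\le3^sj^{-s}$, while $D_\alpha(\rho)$ is unbounded for every $\alpha<1/s_K$. A uniform bound $\mu_j\le C'j^{-s'}$ with $s'>s_K$ would bound $D_\alpha(\rho)$ for $\alpha\in(1/s',1/s_K)$, a contradiction. ∎
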